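# DOUBLY EXPONENTIAL PRECISION IN MIXED INTEGER CUTTING-PLANE PROOFS, AND HOW TO AVOID IT

Claude

*Autonomous unpublished manuscript*

Cook, Kannan and Schrijver obtained a finite proof system for mixed integer programming by combining split cuts with a rounding rule. We study how long the numbers in such proofs must be. For large $k$ and $1\le d\le k$, we construct a mixed 0-1 system of size $k^{O(1)}$ that can be refuted with $k^{O(d)}$ split cuts. Every refutation of length at most $2^k$ contains an inequality that takes at least $2^{k^d}$ bits in binary notation, even if rounding and branching on arbitrary splits are allowed. Thus proofs of subexponential length can require doubly exponentially many digits, far more than complete enumeration. The bound is tight up to a polynomial in the exponent. We then show that a two-sided form of the rounding rule removes the difficulty. With this rule, every cutting-plane proof for a rational polytope in $\mathbb R^n$ can be rewritten with numbers of size polynomial in the input, at the cost of a factor $3(n+1)$ in length.

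## 1. Introduction

A cutting-plane proof has two costs: the number of its steps, and the number of digits in each step. Most of the theory deals with the first. For pure integer programs this is justified by results of Cook, Coullard and Turán [3] and of Dadush and Tiwari [5].

**Theorem 1.** *Let $P\subseteq\mathbb R^n$ be a rational polytope containing no integral vector.*

(i) *A refutation of $P$ with $s$ Chvátal cuts can be rewritten so that its total size is polynomial in $s$ and the size of $P$.*

(ii) *The same holds for a refutation by a tree with $s$ nodes that branches on arbitrary splits.* □

Cook, Kannan and Schrijver [4] carried cutting-plane proofs over to mixed integer programs. They introduced split cuts, showed that these alone need not reach the mixed integer hull, and added a rounding rule suggested by Tardos. The length of the numbers decided the form of this rule: a simpler rule was rejected because it could involve exponentially many digits.

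Each step of their system can be checked in time polynomial in the size of the numbers that it involves. These sizes, however, may be multiplied at every step, and controlling them is a practical concern in exact solvers [10]. One would therefore like an analogue of Theorem 1.

Our main result is that there is no such analogue, and that the failure is essentially as large as it could be. There are mixed 0-1 systems with a split-cut refutation of length $s$, all of whose refutations of comparable length need $2^{s^{\Omega(1)}}$ digits. Here $s$ may range from a polynomial in the input size to an exponential in a small power of it. Neither rounding nor branching helps.

Our second result is a remedy. Split cuts arise from Chvátal cuts by using both sides of a disjunction, while the rounding rule of [4] still uses only one side. If it too is made two-sided, then for polytopes the size of the numbers can be bounded by a polynomial in the input alone.

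Exponential lower bounds on the length of split-cut proofs were given by Dash [7]. Bhardwaj and Narayanan showed that pure integer programs have polynomial split rank [2], and split proofs of polynomial size in fixed dimension [1]. Hakoniemi [14] separated the number of monomials from the number of bits in algebraic proof systems. Trade-offs in which economy in one resource drives another beyond its brute-force bound were studied by Razborov [18]. For the size and depth of Chvátal proofs they were obtained by de Rezende et al. [9].

Our lower bound adapts the lifting method of Raz and McKenzie [17], in the form developed in [9, 13, 16], to continuous variables and rounding. The remedy uses the decomposition of Frank and Tardos [12], as does [5].

The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 gives some examples. For standard estimates on the sizes of vertices, facets and basic solutions we refer to [19, Chapter 10].

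## 2. Precision and Farey cuts

Throughout,
$$P=\{z=(x,y)\in\mathbb R^n\mid Ax+By\le b\}$$
is a polytope with integral data, $n\ge2$, and $x$ is the vector of integer variables. We write inequalities as $\ell\ge0$ with $\ell$ affine. The *size* of an inequality is its length in binary notation.

An integer $\Delta\ge1$ is *admissible* if it bounds the absolute values of all subdeterminants of $B$. The number $\Delta_B$ of [4] is admissible and has polynomial size. Fix an admissible $\Delta$. A *Farey number* is a rational with denominator at most $\Delta$, and $[\delta]$ denotes the greatest Farey number not exceeding $\delta$.

Call $(x,y)\in P$ *basic* if $x$ is integral and $y$ is a vertex of $\{y\mid By\le b-Ax\}$. Every $x$-integral vector of $P$ is a convex combination of basic vectors with the same $x$. By Cramer's rule,
$$\pi z\text{ is a Farey number whenever }\pi\text{ is integral and }z\text{ is basic.}\tag{1}$$

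The two rules of [4] are as follows. An inequality is a *split cut* for a polytope $Q\subseteq P$ if it is valid for both
$$\{z\in Q\mid \pi z\le\alpha\}\quad\text{and}\quad\{z\in Q\mid \pi z\ge\beta\},\tag{2}$$
where $\pi$ is integral and is zero on the continuous variables, and $\alpha<\beta$ are consecutive integers. Such a disjunction is a *split*. If $\pi$ is any integral vector and $\pi z+\delta\ge0$ is valid for $Q$, then $\pi z+[\delta]\ge0$, written in this form, is a *rounding cut*.

A *branch-and-cut proof* is a rooted binary tree, starting with $P$ at the root. At each node, cuts are added one at a time to the current polytope. The node is then either a leaf, or passes the two sides of a split to its two children. The tree proves every inequality that is valid at all its leaves. It is a *refutation* if all its leaves are empty, and a *cutting-plane proof* if it has just one node.

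The *length* of a proof is the number of nodes plus the number of cuts. Its *precision* is the largest size of a cut or branching inequality in it. Our main result is the following.

**Theorem 2.** *There is a constant $c$ with the following property. For all sufficiently large $k$ and all $1\le d\le k$, there is a mixed integer system with at most $k^c$ variables and inequalities, with integral data of absolute value at most $8$, and with all variables bounded between $0$ and $1$, such that:*

(i) *It has a cutting-plane refutation of length at most $k^{cd}$, using only split cuts from single variables.*

(ii) *For every admissible $\Delta$, every branch-and-cut refutation with split cuts and rounding cuts that has length at most $2^k$ has precision at least $2^{k^d}$.*

Three choices of $d$ are of interest.

- For $d=1$ there is a refutation of polynomial length, but every refutation takes at least $2^k$ bits.
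- For a constant $d>c$ there is still a refutation of polynomial length. Now every refutation of length at most $2^k$ contains a single inequality that takes more bits than the whole tree of complete enumeration.
- For $d=\lceil\sqrt k\rceil$ there is a refutation of length $2^{O(\sqrt k\log k)}$, and every refutation of length at most $2^k$ has precision at least $2^{2^{\sqrt k}}$.

In terms of $s=k^{cd}$, the bound in (ii) is $2^{s^{1/c}}$. Apart from the exponent $1/c$, nothing worse can happen.

**Theorem 3.** *Consider a branch-and-cut proof of length $s$ with split cuts and rounding cuts. Let $\varphi$ bound the sizes of $\Delta$, of the inequalities defining $P$, and of the branching inequalities, if any. Then there is a proof of the same inequality, using the same kinds of cuts and no new branchings, of length at most $(n+1)s$ and precision $n^{O(s)}\varphi$.*

To avoid this growth we use (1) on both sides. Call an inequality a *Farey cut* for $Q$ if it is valid for both sets in (2), where now $\pi$ is any integral vector and $\alpha<\beta$ are consecutive Farey numbers. By (1), a Farey cut removes no basic vector, so proofs using such cuts are sound. A rounding cut is a Farey cut for which one of the two sets is empty.

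Farey cuts are as easy to check as split cuts, since reduced fractions $a/e<a'/e'$ are consecutive Farey numbers exactly when $a'e-ae'=1$ and $e,e'\le\Delta<e+e'$.

**Example.** Suppose that $0\le y_1,y_2\le1$, and that a proof has reached the cut $y_1\le My_2$ with an enormous $M$. The disjunction "$y_2\le0$ or $y_2\ge1/\Delta$" gives the Farey cut $y_1\le\Delta y_2$, which is both stronger and shorter.

Every cut can be treated in a similar way.

**Theorem 4.** *Consider a branch-and-cut proof of length $s$ and arbitrary precision, with split cuts and Farey cuts. Let $\varphi$ be as in Theorem 3. Then there is a proof of the same inequality, with split cuts, Farey cuts and no new branchings, of length at most $3(n+1)s$ and precision $n^{O(1)}\varphi$. The disjunctions and multipliers that certify its cuts can also be taken of size $n^{O(1)}\varphi$.*

**Remarks.** (i) By Theorem 4, the systems of Theorem 2 with $d=1$ have refutations of polynomial total size with split cuts and Farey cuts (for $\Delta=\Delta_B$). So the two-sided rule can be exponentially more economical than the one-sided rule, even when the latter is combined with branching.

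(ii) Theorem 2 concerns binary notation, as in [4]. It makes no claim about compressed formats, such as floating-point numbers with unbounded exponents.

## 3. Proof of Theorem 2

### 3.1. Certificates

Let $Q$ be a nonempty polytope defined by inequalities $s_i\ge0$, and let $\ell\ge0$ be valid for both sets in (2). By Farkas' lemma,
$$\ell=p_0+\sum_i p_is_i+\lambda(\alpha-\pi z)=q_0+\sum_i q_is_i+\mu(\pi z-\beta)\tag{3}$$
with all multipliers nonnegative. If one of the two sets is empty, this still holds with $\lambda$ or $\mu$ large, since $Q$ is compact. Taking basic solutions, each representation has at most $n+1$ nonzero multipliers.

We first show that the disjunction need not be large. For split cuts, bounds of this kind are known [8].

**Lemma 5.** *Let $Q$ be a nonempty polytope defined by inequalities of size at most $\varphi$. Every split cut for $Q$ can be obtained from a split of size $n^{O(1)}\varphi$. Every Farey cut for $Q$ can be obtained from a Farey disjunction of size $n^{O(1)}(\varphi+\log\Delta)$.*

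**Proof.** Scale the $s_i$ so that all their coefficients are integers, and consider (3). If $\lambda+\mu=0$, then $\ell\ge0$ is valid for $Q$ and any disjunction will do. Otherwise put $\zeta_i=(p_i-q_i)/(\lambda+\mu)$. Then $\pi z$ is the linear part of $\sum\zeta_is_i$.

Consider the cone of vectors $\zeta'$ that agree weakly in sign with $\zeta$ and vanish where $\zeta$ does. In the split case, require also that $\sum\zeta'_is_i$ does not involve $y$. This cone has dimension at most $2n+2$ and is generated by integral vectors of size $n^{O(1)}\varphi$.

Write $\zeta$ as a nonnegative combination of at most $2n+2$ generators, and round the coefficients down. This gives an integral vector $\bar\zeta$ in the cone, each coordinate of which lies between $0$ and that of $\zeta$. Define
$$\pi'z+\pi_0=\pi z-\sum_i\bar\zeta_is_i .$$
Here $\pi'$ and $\pi_0$ are integral. Since $\pi'z$ is the linear part of $\sum(\zeta_i-\bar\zeta_i)s_i$, the vector $\pi'$ has size $n^{O(1)}\varphi$. In the split case it does not involve $y$.

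Let $z\in Q$. If $\pi'z+\pi_0\le\alpha$, then (3) gives $\ell\ge\sum(p_i-\lambda\bar\zeta_i)s_i\ge0$. If $\pi'z+\pi_0\ge\beta$, it gives $\ell\ge\sum(q_i+\mu\bar\zeta_i)s_i\ge0$. So the cut is obtained from $\pi'$ and the consecutive numbers $\alpha-\pi_0$ and $\beta-\pi_0$. If $\pi'z$ takes a value between these numbers on $Q$, they have the required size. If not, $\ell\ge0$ is valid for $Q$. □

### 3.2. The system and its short refutation

Put
$$W=3k^2,\qquad N=20k^2,\qquad r=k^{12},\qquad m=2r,\qquad \Sigma=\{0,\dots,N-1\}.$$
We begin with a set $E$ of *base variables*. For each *name* $a\in\Sigma$ there are discrete variables
$$\mathrm{left}(a),\quad \mathrm{right}(a),\quad \mathrm{place}(a),\quad \mathrm{digit}(a,1),\dots,\mathrm{digit}(a,d)$$
with values in $\Sigma$, and continuous variables $p(a),q(a)$ with values in $[0,1]$. So $|E|=O(k^3)$. The *height* of $a$ is the number with these digits in base $N$, most significant first. We impose the following conditions.

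(a) If $\mathrm{place}(a)\notin\{1,\dots,d\}$, then $2q(a)-p(a)\ge0$.

(b) If $\mathrm{place}(a)=j\in\{1,\dots,d\}$ and $a'$ is $\mathrm{left}(a)$ or $\mathrm{right}(a)$, then $\mathrm{digit}(a',i)=\mathrm{digit}(a,i)$ for $i<j$, and $\mathrm{digit}(a',j)<\mathrm{digit}(a,j)$.

(c) If $\mathrm{place}(a)\in\{1,\dots,d\}$, $\mathrm{left}(a)=a'$ and $\mathrm{right}(a)=a''$, then
$$p(a')-p(a)\ge0,\qquad p(a'')-q(a')\ge0,\qquad q(a)-q(a'')\ge0 .$$

(d) $p(0)-1\ge0$.

(e) $-q(0)\ge0$.

These conditions amount to $k^{O(1)}$ *clauses* "$\sigma\Rightarrow g\ge0$". Here $\sigma$ assigns values to at most four discrete variables, and $g$ is an affine function of at most two continuous variables with $g\ge-1$ on the unit cube. For (b) we list the forbidden assignments and take $g=-1$.

The system of Theorem 2 has $m$ copies of each base variable $e$, and a pointer that selects one of them. Its variables are:

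- 0-1 variables $u_{e,i}$ for $1\le i\le m$, with $\sum_iu_{e,i}=1$;
- for discrete $e$, 0-1 variables $v_{e,i,a}$ for $a\in\Sigma$, with $\sum_av_{e,i,a}=1$ for each $i$;
- for continuous $e$, continuous variables $0\le y_{e,i}\le1$.

Given a clause $\sigma\Rightarrow g\ge0$, choose a copy $i(e)$ of each of its variables. The corresponding *lift* of the clause is
$$g\big((y_{e,i(e)})_e\big)+\sum_{e}\big(1-u_{e,i(e)}\big)+\sum_{e\text{ discrete}}\big(1-v_{e,i(e),\sigma(e)}\big)\ge0,\tag{4}$$
where $e$ runs over the variables of the clause. The system consists of the bounds and equations above and all lifts of all clauses. It has $k^{O(1)}$ inequalities, with data as stated in the theorem.

**Proof of Theorem 2(i).** We use the following observation (cf. [6]). Suppose a decision tree tests 0-1 variables, and $\ell\ge0$ is valid on the face of the current polytope $Q$ defined by each leaf. Then $\ell\ge0$ can be derived with one split cut for each inner node.

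Indeed, for a node $\nu$, let $g_\nu$ be the sum of $x_i$ over the tests above $\nu$ with outcome $0$, and of $1-x_i$ over those with outcome $1$. For large $M$, the inequality $\ell+Mg_\nu\ge0$ is valid for $Q$ at every leaf $\nu$. At an inner node it is a split cut, once the inequalities of the two children have been added. At the root it is $\ell\ge0$.

For $h=0,1,\dots,N^d-1$ in turn, we derive all lifts of the clauses
$$a\text{ has height }h\ \Rightarrow\ q(a)-2^{-2^h}p(a)\ge0 .\tag{5}$$
These clauses fix $d$ discrete variables, and their lifts are defined by (4). There are $k^{O(d)}$ lifts in all.

For a given lift, use a decision tree that finds the pointers of all base variables of $a$ and the selected values of the discrete ones. It then does the same for $a'=\mathrm{left}(a)$ and $a''=\mathrm{right}(a)$. This tree has $k^{O(d)}$ nodes.

Consider a leaf with a nonempty face. If a term in one of the two sums in (4) is fixed to $1$ there, the lift is valid. Otherwise the lift refers to the selected copies, and $a$ has height $h$. If (a) applies, we are done. If not, then $a'$ and $a''$ have height less than $h$ by (b). With $\epsilon=2^{-2^{h-1}}$, the selected copies then satisfy
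$$q(a)\ge q(a'')\ge\epsilon\, p(a'')\ge\epsilon\, q(a')\ge\epsilon^2p(a')\ge\epsilon^2p(a).$$
This proves (5). A last tree, which examines the name $0$, has only empty leaves by (5), (d) and (e). □

### 3.3. Scenes and profiles

The constant in (5) is very weak. For fixed discrete values, a shortest chain of inequalities from $p(a)$ to $q(a)$ uses (a) at most $N$ times. We show that a short proof cannot exploit this. Seen a few variables at a time, the system behaves like a chain of
$$T=2^{N^d-1}$$
different halvings.

A *segment of height $h$* is an interval $[i,i+2^h]\subseteq[0,T]$, where $i$ and $h$ are nonnegative integers. Let $I\subseteq E$. A *scene* on $I$ is a function $\gamma$ that gives each discrete variable in $I$ a value in $\Sigma$, and each continuous variable in $I$ a position in $\{0,\dots,T\}$. We require that segments can be assigned to the names, with $[0,T]$ assigned to $0$, so that the following hold for those variables that belong to $I$. Here $h$ is the height of the segment of $a$.

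- $\gamma(p(a))$ and $\gamma(q(a))$ are the left and right ends of the segment of $a$.
- $\gamma(\mathrm{digit}(a,i))$ is the $i$th digit of $h$.
- $\gamma(\mathrm{place}(a))$ is $0$ if $h=0$. Otherwise it is the first place where the digits of $h$ and $h-1$ differ.
- If $h\ge1$, the names $\gamma(\mathrm{left}(a))$ and $\gamma(\mathrm{right}(a))$ are assigned the left and right halves of the segment of $a$.

A restriction of a scene is a scene. Moreover,
$$\text{a scene on }I\text{ extends to every }I'\supseteq I\text{ with }|I'|\le3W.\tag{6}$$
To see this, add one variable at a time. Only $\mathrm{left}(a)$ and $\mathrm{right}(a)$ with $h\ge1$ need an argument. At most $6W+2<N$ names are equal to $0$ or $a$, own a variable of the scene, or are the value of a left or right variable of the scene. Choose another name and reassign it to the required half.

A *profile* is a function $f:\{0,\dots,T\}\to(0,1]$ with $f(0)=1$ whose *decrements*
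$$\xi_i=\log_2\big(f(i-1)/f(i)\big)\qquad(1\le i\le T)$$
lie in $[0,1]$. Let $\gamma$ be a scene on the variables of a clause, and give each continuous variable $e$ the value $f(\gamma(e))$. By the definition of a scene, the clause then holds if it is of type (a)–(d). In (e) the left side equals $-f(T)$.

Put $\omega_\tau=f(\tau)-f(\tau+1)$ for $0\le\tau\le T$, where $f(T+1)=0$. These weights are nonnegative and sum to $1$. The *pattern* $\gamma^\tau$ gives a continuous variable $e\in I$ the value $1$ if $\gamma(e)\le\tau$, and $0$ otherwise. A scene on $I$ has at most $|I|+1$ different patterns, and
$$\sum_\tau\omega_\tau\gamma^\tau(e)=f(\gamma(e)).\tag{7}$$

### 3.4. Good functions

Let $\mathcal U$ be the set of all choices of pointers, and write $u_e$ for the copy of $e$ chosen by $u\in\mathcal U$. Let $\mathcal V$ be the set of all assignments of values in $\Sigma$ to the copies of the discrete variables. We identify $u\in\mathcal U$ and $v\in\mathcal V$ with the corresponding 0-1 vectors. Let $\mathcal Y$ be the set of all 0-1 vectors $y$. We write $v[u]$ and $y[u]$ for the values of the copies selected by $u$.

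We add a coordinate $t$ and consider affine functions $\ell(u,v,y,t)$ at points of the form
$$\Big(u,\ v,\ \sum_\tau\omega_\tau y^\tau,\ f(T)\Big),\tag{8}$$
where $u\in\mathcal U$, $v\in\mathcal V$, $y^0,\dots,y^T\in\mathcal Y$, and $f$ is a profile.

Fix sets $U\subseteq\mathcal U$, $V\subseteq\mathcal V$, $Y\subseteq\mathcal Y$ and a family $\mathcal F$ of profiles. The point (8) is a *test point* for $(u,I)$ if $v\in V$, all $y^\tau\in Y$, $f\in\mathcal F$, and there is a scene $\gamma$ on $I$ such that
$$\begin{aligned}v[u]&=\gamma&&\text{on the discrete variables of }I,\\ y^\tau[u]&=\gamma^\tau&&\text{on the continuous variables of }I,\text{ for all }\tau.\end{aligned}\tag{9}$$
A test point for $(u,I)$ is also one for $(u,I')$ if $I'\subseteq I$. If $\ell<0$ at some test point for $(u,I)$, then $\ell<0$ at a *reduced* one, in which $y^\tau$ depends only on the pattern $\gamma^\tau$. To obtain it, keep for each pattern the vector that contributes least to $\ell$.

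Call $\ell$ *good* if for every $u\in U$ there is a set $I$ with $|I|\le W$ such that $\ell\ge0$ at all test points for $(u,I)$. A good function remains good when $U$, $V$, $Y$ or $\mathcal F$ is made smaller. We have:
$$\begin{gathered}\text{the left sides of the inequalities of the system are good,}\\ \text{provided that }t\text{ is added to the lifts of (e).}\end{gathered}\tag{10}$$
The bounds and equations hold at all points (8). For a lift (4), let $I$ be the set of variables of its clause. At a test point, either the two sums total at least $1$, or the clause is evaluated on a scene, by (7).

A nonempty set $X\subseteq\mathcal U$ is *$\varrho$-spread outside $I$* if its members agree on $I$ and, for each $K\subseteq E\setminus I$, no choice of the pointers in $K$ is shared by more than $\varrho^{-|K|}|X|$ members. The *density* of a subset of $\mathcal U$, $\mathcal V$ or $\mathcal Y$ is the fraction of that set which it contains. Put $\kappa=k^4$.

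A *box* consists of:

- a scene $\gamma$ on a set $I$ with $|I|\le W$;
- a set $X\subseteq U$ that is $(r/2)$-spread outside $I$;
- sets $V'\subseteq V$ and $Y_0,\dots,Y_T\subseteq Y$, each of density at least $2^{-\kappa}$, where $Y_\tau$ depends only on $\gamma^\tau$.

We require (9) for all $u\in X$, $v\in V'$ and $y^\tau\in Y_\tau$. The resulting points (8) are the *points of the box*.

**Lemma 6.** *If $\ell_1$ and $\ell_2$ are good, then for every $f\in\mathcal F$, every box has a point with profile $f$ at which $\ell_1\ge0$ and $\ell_2\ge0$.*

**Proof.** Let $Z$ be one of the at most $W+2$ different sets $V',Y_\tau$. Let $J$ be the set of base variables outside $I$ of the corresponding kind, discrete or continuous. Let $\Omega$ be the corresponding alphabet, $\Sigma$ or $\{0,1\}$. Call $u$ *full* for $Z$ if every element of $\Omega^J$ is selected by $u$ from some member of $Z$. The following is a form of the full range lemma of [13, 16].

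**Claim.** Fewer than $|X|/(W+2)$ members of $X$ fail to be full for $Z$.

**Proof of claim.** Otherwise these members form a set $X'$ that is $r'$-spread outside $I$, where $r'=r/(2W+4)$. For large $k$ we have $r'\ge4|E|N\kappa$.

For each $u\in X'$ choose an element of $\Omega^J$ that it fails to select. Assign independent uniform values from $\Omega$ to all copies of the kind under consideration, and let $C_u$ be the event that $u$ selects this element. The density of $Z$ is at most the probability that no $C_u$ occurs.

As in [16], we may suppose that every value required by every $C_u$ is $0$. Indeed, make this change for one copy at a time, and condition on all other copies. If the conditional probability of $\bigcup_uC_u$ is affected at all, it was at least $1/|\Omega|$ and becomes $1/|\Omega|$. So the probability that no $C_u$ occurs does not decrease.

Janson's inequality [15] now bounds this probability by $\exp(-\mu^2/2D)$. Here $\mu=\sum_u\Pr(C_u)$, and $D$ is the sum of $\Pr(C_u\cap C_{u'})$ over all ordered pairs, including equal ones, that select a common copy in $J$. If $u$ and $u'$ agree in exactly $j$ variables of $J$, then $\Pr(C_u\cap C_{u'})=|\Omega|^{j}\Pr(C_u)\Pr(C_{u'})$. Since $X'$ is spread,
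$$\frac D{\mu^2}\le\sum_{\emptyset\ne K\subseteq J}\Big(\frac N{r'}\Big)^{|K|}\le\Big(1+\frac N{r'}\Big)^{|E|}-1\le\frac1{2\kappa}.$$
So $Z$ has density at most $\exp(-\kappa)<2^{-\kappa}$, a contradiction. This proves the claim.

Hence some $u\in X$ is full for all the sets. Let $I_1,I_2$ be the sets that the goodness of $\ell_1,\ell_2$ provides for $u$. By (6), extend $\gamma$ to $I\cup I_1\cup I_2$. By fullness, choose $v\in V'$ and $y^\tau\in Y_\tau$ that satisfy (9) for the extended scene. The point obtained is a test point for both $(u,I_1)$ and $(u,I_2)$. □

The next lemma is a partial converse, which holds after a few elements have been discarded. The discarding follows [9, 13]. Put
$$R=4^k,\qquad G=(1+|E|mN)^W,\qquad \varepsilon=1/(2RG).$$
For large $k$ we have $\varepsilon^{k+1}\ge2^{-\kappa}$.

Say that $X\subseteq\mathcal U$ has *level $j$ on $I$* if it is $r$-spread outside $I$ and has density at least $(2R)^{-j}r^{-|I|}$. Its density is also at most $(2r)^{-|I|}$. So $|I|\le j(2k+1)$, which is at most $W$ if $j\le k+1$. A box has *level $j$* if $X$ has level $j$ on $I$ and $V'$ has density at least $\varepsilon^j$.

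**Lemma 7.** *Let $0\le j\le k$. Suppose that $U\subseteq X_0$ and $V\subseteq V_0$, where $X_0$ has level $j$ on $I_0$ and $V_0$ has density at least $\varepsilon^j$. For every affine function $\ell$, one of the following holds.*

(i) *$\ell$ can be made good by deleting at most $|X_0|/2R$ elements of $U$, at most $|V_0|/2R$ elements of $V$, and a subset of $Y$ of density at most $G\varepsilon^2$.*

(ii) *There are a box of level $j+1$ and a profile $f\in\mathcal F$ such that $\ell<0$ at all points of the box with profile $f$.*

**Proof.** Write $\ell=\ell_U(u)+\ell_V(v)+\ell_Y(y)+Mt$. Call $u\in U$ *covered* if there is a set $X\subseteq U$, of level $j+1$ on some $I$, all of whose members $u'$ agree with $u$ on $I$ and satisfy $\ell_U(u')\le\ell_U(u)$. We delete the set $U^*$ of uncovered elements.

Suppose that $|U^*|>|X_0|/2R$. Take a maximal $K\subseteq E\setminus I_0$, possibly empty, such that some choice of the pointers in $K$ is shared by at least $r^{-|K|}|U^*|$ members of $U^*$. By maximality these members form a set of level $j+1$ on $I_0\cup K$. The member with the largest value of $\ell_U$ is then covered, a contradiction.

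A *class* of $V$ is the set of its members that have prescribed values at $W$ or fewer prescribed copies. There are at most $G$ classes. Delete $v$ if, in some class containing $v$, the members $v'$ with $\ell_V(v')\le\ell_V(v)$ have density less than $\varepsilon^{j+1}$ in $\mathcal V$. The elements deleted on account of one class have density less than $\varepsilon^{j+1}$, as one sees from the one with the largest value of $\ell_V$. So at most $G\varepsilon^{j+1}|\mathcal V|\le|V_0|/2R$ elements are deleted. Treat $Y$ in the same way, using $\ell_Y$ and the threshold $\varepsilon^2$.

Suppose that $\ell$ is not good after these deletions, and that the definition fails at $u$. Let $X$ and $I$ show that $u$ is covered. There is a reduced test point (8) for $(u,I)$, made of surviving elements, at which $\ell<0$.

In the original set $V$, consider the class of $v$ given by the copies that $u$ selects in $I$. Let $V'$ consist of its members $v'$ with $\ell_V(v')\le\ell_V(v)$. Define $Y_\tau$ from $y^\tau$ in the same way. Since $v$ and the $y^\tau$ survived, these sets form with $X$ a box of level $j+1$. At its points with the given profile, $\ell$ is at most its value at the test point. So (ii) holds. □

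Lemmas 6 and 7 together give the following.
$$\begin{gathered}\text{If }\ell_1,\ell_2\text{ are good, and }\ell\ge0\text{ at every point (8) where }\ell_1,\ell_2\ge0,\\ \text{then Lemma 7(i) holds for }\ell.\end{gathered}\tag{11}$$

### 3.5. Rounding

Statement (11) does not apply to rounding cuts, since the points (8) may have very large denominators. We deal with a rounding cut by shrinking the family of profiles.

Let $L$ be a positive integer, and put
$$S=2^k,\qquad H=W+2,\qquad \eta=1/(2SH),\qquad \theta=\eta/(2S).$$
Assume that
$$SH(2L+1)\le T/2.\tag{12}$$
Divide the first $SH(2L+1)$ indices of $\{1,\dots,T\}$ into $SH$ *blocks* of $2L+1$ consecutive indices. For $0\le\rho\le S$, let $\mathcal F_\rho$ consist of the profiles such that:

- every decrement is $0$ or lies in $[\rho\theta,1-\rho\theta]$;
- in each of the first $\rho H$ blocks, the first decrement lies in $[\rho\theta,\eta-\rho\theta]$ and the others are $0$.

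Then $\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_S$. Taking $\xi_i=\frac12$ for all $i>T/2$, we see that
$$\mathcal F_S\text{ contains a profile with }f(T)\le2^{-T/4}.\tag{13}$$
The lifts of (a) give the matrix $B$ a subdeterminant $\pm2^N$. So for large $k$, every admissible $\Delta$ satisfies $\Delta\ge2^N\ge8/\theta$.

**Lemma 8.** *Let $\rho<S$, let $\pi$ and $M$ be integral, and let $\delta$ have denominator at most $2^L$. If $\pi z+Mt+\delta$ is good for $\mathcal F_\rho$, then $\pi z+Mt+[\delta]$ is good for $\mathcal F_{\rho+1}$, with the same $U,V,Y$.*

**Proof.** For $u\in U$ we use the same set $I$. Take a reduced test point for $(u,I)$, and vary its profile while keeping $u$, $v$ and the $y^\tau$ fixed. The value of $\pi z+Mt$ has the form
$$F(f)=a_0+\sum_{i=1}^Ta_if(i)$$
with integers $a_i$. For $i\ge1$ we have $a_i=0$ unless $i=T$ or $i$ is a position of the scene. So at most $W+1$ of these coefficients are nonzero. We know that $F+\delta\ge0$ on $\mathcal F_\rho$. Given $f\in\mathcal F_{\rho+1}$, we must show that $F(f)+[\delta]\ge0$.

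Call $i$ a *drop* if $\xi_i>0$. In particular, $1$ is a drop. Put $F_i=\sum_{j\ge i}a_jf(j)$ for $i\ge1$, so that $F(f)=a_0+F_1$.

*Case 1. $|F_i|\ge\frac14$ for some drop $i$.* Changing $\xi_i$ by $\pm\theta$ gives a profile in $\mathcal F_\rho$. It multiplies $F_i$ by $2^{\mp\theta}$ and leaves the earlier terms unchanged. One of the two changes lowers $F$ by at least $\theta/8\ge1/\Delta$. Hence $F(f)+\delta-1/\Delta\ge0$. This suffices, since $[\delta]\ge\delta-1/\Delta$.

Now suppose that $|F_i|<\frac14$ at all drops. The drops divide $\{1,\dots,T\}$ into *runs* on which $f$ is constant. Each run contributes less than $\frac12$ to $F(f)$ in absolute value. Call a run *neutral* if its coefficients $a_j$ sum to zero. As these are integers, every run on which $f\ge\frac12$ is neutral. This includes every run that starts in the first $(\rho+1)H$ blocks, since $f\ge2^{-1/2}$ there.

*Case 2. $F_1<0$.* Let $i$ be the start of the first run that is not neutral. Then $F_1=F_i$ and $f(i)<\frac12$. Define $f'$ by setting $\xi_i=\frac12$, and setting to zero all decrements that come after the first $(\rho+1)H$ blocks and before $i$. Then $f'\in\mathcal F_{\rho+1}$ and $f'(i)\ge\frac12$.

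The earlier runs still contribute zero, and $F_i$ is multiplied by $f'(i)/f(i)>1$. So $F(f')\le F(f)$. The run starting at $i$ now contributes at least $\frac12$ in absolute value, so Case 1 applies to $f'$. Hence $F(f)+[\delta]\ge F(f')+[\delta]\ge0$.

*Case 3. $F_1\ge0$.* Since $H>W+1$, one of the blocks numbered $\rho H+1,\dots,(\rho+1)H$ contains no index $i$ with $a_i\ne0$. Change its last $2L$ decrements to $\frac12$, obtaining $f'\in\mathcal F_\rho$. The block starts with a drop, and all runs before it are neutral. Therefore
$$F(f')=a_0+2^{-L}F_1<a_0+2^{-L}.$$
So $a_0+\delta>-2^{-L}$, and the bound on the denominator gives $a_0+\delta\ge0$. As $-a_0$ is a Farey number, $a_0+[\delta]\ge0$. Hence $F(f)+[\delta]\ge F_1\ge0$. □

### 3.6. The lower bound

**Proof of Theorem 2(ii).** Consider a refutation of length at most $S=2^k$. Let $\varphi$ be the largest size of an inequality in the refutation or in the system. We may stop each branch as soon as its polytope is empty.

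By a *combination* we mean a nonnegative linear combination of the left sides of at most $n+1$ current inequalities, plus a nonnegative constant. The refutation is certified by combinations as follows.

- A split cut has the two combinations in (3), with the split chosen by Lemma 5.
- For a rounding cut with vector $\pi$, let $-\delta$ be the minimum of $\pi z$ on the current polytope. Then $\pi z+\delta$ is a combination, and the left side of the cut is $\pi z+[\delta]$ plus a nonnegative constant.
- At a leaf, the constant $-1$ is a combination.

Taking basic solutions, we find an integer $L\le k^{O(1)}\varphi$ such that every $\delta$ has denominator at most $2^L$, and the multipliers of every combination sum to at most $2^L$.

Attach an integer $M(\ell)\ge0$ to each left side $\ell$. It is $1$ for the lifts of (e), and $0$ for the other original inequalities and for branching inequalities. For a combination with multipliers $\lambda_i$ it is $\lceil\sum\lambda_iM(\ell_i)\rceil$. For a cut it is the largest value among the combinations that certify it. All these integers are at most $2^{L(S+1)}$. Put $\hat\ell=\ell+M(\ell)t$.

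Suppose that (12) holds. We walk from the root to a leaf, keeping $\hat\ell$ good for every inequality $\ell\ge0$ met on the way. Start with
$$U=X_0=\mathcal U,\qquad V=V_0=\mathcal V,\qquad Y=\mathcal Y,\qquad \mathcal F=\mathcal F_0,\qquad j=0,$$
and with the empty scene on $I_0=\emptyset$. The original inequalities are handled by (10).

*Combinations.* We add the terms one at a time and apply (11). Adding a nonnegative constant or a nonnegative multiple of $t$ preserves goodness.

*Split cuts.* Let $\ell_1,\ell_2$ be the two combinations that certify $\ell$. At a point (8) the integer variables are integral and $t>0$. So by (3), $\hat\ell\ge\hat\ell_1$ or $\hat\ell\ge\hat\ell_2$ there, and (11) applies.

*Rounding cuts.* We apply Lemma 8 and pass from $\mathcal F_\rho$ to $\mathcal F_{\rho+1}$. This happens at most $S$ times.

*Branching.* Let $\ell\ge0$ be the branching inequality of a child that has at least half of the leaves below the current node. Apply Lemma 7 to $\ell$. If (i) holds, go to this child. Otherwise take the box in (ii). Replace $U$ and $X_0$ by its set $X$, replace $V$ and $V_0$ by its set $V'$, adopt its set $I$ as $I_0$ together with its scene, and increase $j$ by one. Since $\ell<0$ on $X\times V'$, the opposite branching inequality holds on all of $X\times V'$. Its left side is therefore good, and we go to the other child. Such a move at least halves the number of leaves below us, so $j\le k$ throughout. (Recursion on the smaller subtree is also used in [11].)

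The walk uses Lemma 7 at most $(2n+3)(S+1)\le R$ times. So at the leaf we have $|U|\ge|X_0|/2$ and $|V|\ge|V_0|/2$, and $Y$ has lost a set of density at most $RG\varepsilon^2\le2^{-W-1}$.

It follows that $U$ is $(r/2)$-spread outside $I_0$, and that $V$ has density at least $\varepsilon^{k+1}$. For each pattern of the current scene, the members of $Y$ that show this pattern at the copies selected in $I_0$ have density at least $2^{-W-1}$. These sets form a box.

At the leaf, $Mt-1$ is good for some $M\le2^{L(S+1)}$. By Lemma 6, $Mf(T)\ge1$ for all $f\in\mathcal F_S$. By (13) this gives $L(S+1)\ge T/4$.

So either $L(S+1)\ge T/4$, or (12) fails. In both cases
$$\varphi\ \ge\ \frac{T}{2^kk^{O(1)}}\ \ge\ 2^{k^d}$$
for large $k$, since $\log_2T=(20k^2)^d-1$. The inequalities of the system have size $k^{O(1)}$, so $\varphi$ is the precision of the refutation. □

## 4. Proofs of Theorems 3 and 4

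In both proofs we follow the given tree from the root, and maintain a polytope $Q$ contained in the current polytope of the given proof. Each given cut is then a cut of the same kind for $Q$. We replace it by a few cuts that imply it on $Q$. Branchings are copied, and we stop where $Q$ is empty.

**Proof of Theorem 3.** Suppose that $Q$ is defined by inequalities of size at most $\psi$, where $\psi\ge\varphi$.

For a split cut, choose the split by Lemma 5. The convex hull of the two sets in (2) is defined by inequalities of size $n^{O(1)}\psi$. These are split cuts, and at most $n+1$ of them imply the given cut.

For a rounding cut, write $\pi z+\delta=p_0+\sum p_is_i$ with nonnegative multipliers. Here the $s_i\ge0$ are at most $n+1$ inequalities of $Q$, scaled to be integral. The function $\sum(p_i-\lfloor p_i\rfloor)s_i$ has an integral linear part. The rounding cut obtained from it has size $n^{O(1)}\psi$. Adding $\sum\lfloor p_i\rfloor s_i\ge0$ to this cut gives an inequality that implies the given one.

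So each given cut multiplies the bound $\psi$ by $n^{O(1)}$. □

**Proof of Theorem 4.** For an affine function $\ell$, let $\|\ell\|$ be the largest absolute value of its $n+1$ coefficients. Choose an integer $\Gamma\ge1$ of size $n^{O(1)}\varphi$ such that $|\ell(z)|\le\Gamma\|\ell\|$ for all $\ell$ and all $z\in P$. Put $C=\Delta\Gamma$.

Let $\ell\ge0$ be the next cut. We decompose $\ell$ as in [12]. Put $r_0=\ell$. If $r_{i-1}\ne0$, Dirichlet's theorem gives an integer $1\le e_i\le(2C)^{n+1}$ and an affine function $h_i$ with integral coefficients such that
$$\Big\|\frac{e_i\,r_{i-1}}{\|r_{i-1}\|}-h_i\Big\|\le\frac1{2C}.$$
Put $\lambda_i=\|r_{i-1}\|/e_i$ and $r_i=r_{i-1}-\lambda_ih_i$. Integral coefficients are matched exactly in this approximation. So $\|h_i\|=e_i$, and $r_i$ has fewer nonzero coefficients than $r_{i-1}$. After at most $n+1$ steps we obtain
$$\ell=\sum_i\lambda_ih_i,\qquad \lambda_i\|h_i\|=\|r_{i-1}\|,\qquad \|r_i\|\le\frac{\lambda_i}{2C}\le\frac{\|r_{i-1}\|}2.\tag{14}$$

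Define
$$G_0=0,\qquad g_i=h_i+C\|h_i\|G_{i-1},\qquad G_i=g_1+\dots+g_i .$$
These functions have integral coefficients. Their size is at most a number $\psi=n^{O(1)}\varphi$ that does not depend on $\ell$. Substituting for $h_i$ gives
$$\ell=\sum_i\Big(\lambda_i-C\sum_{j>i}\lambda_j\|h_j\|\Big)g_i .$$
By (14), the inner sum is at most $2\|r_i\|\le\lambda_i/C$. So all coefficients in this representation are nonnegative, and the inequalities $g_i\ge0$ imply $\ell\ge0$.

These are the only cuts that we keep in the description of $Q$. Thus $Q$ is always defined by inequalities of size at most $\psi$, where we take $\psi\ge\varphi$. It remains to derive them.

By Lemma 5, the cut $\ell\ge0$ is obtained from a disjunction of size $n^{O(1)}\varphi$. Suppose that $g_1,\dots,g_{i-1}\ge0$ have been derived. Let $Q_1,Q_2$ be the two sides of this disjunction in $Q$, each intersected with these inequalities. We derive $g_i\ge0$ with three cuts.

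First, at a point of $Q_1\cup Q_2$ where $G_{i-1}=0$, all of $g_1,\dots,g_{i-1}$ vanish, and hence so do $h_1,\dots,h_{i-1}$. There $0\le\ell=\lambda_ih_i+r_i$, so $h_i\ge-1/(2\Delta)$ by (14). At all other vertices of $Q_1$ and $Q_2$, the value of $G_{i-1}$ is positive and has size $n^{O(1)}\varphi$. So there is an integer $M$ of size $n^{O(1)}\varphi$ such that
$$MG_{i-1}+h_i+\frac1{2\Delta}\ge0$$
is valid for $Q_1$ and $Q_2$. This is a cut from the chosen disjunction.

Second, rounding this inequality gives $MG_{i-1}+h_i\ge0$.

Third, use the Farey disjunction "$G_{i-1}\le0$ or $G_{i-1}\ge1/\Delta$". On its first side $G_{i-1}=0$, so $g_i=h_i\ge0$ by the second cut. On its second side
$$g_i\ge-\Gamma\|h_i\|+C\|h_i\|/\Delta=0 .$$
So $g_i\ge0$ is a Farey cut.

The first two cuts are not used again, so sizes do not accumulate. Each given cut has been replaced by at most $3(n+1)$ cuts. These cuts and their disjunctions have size $n^{O(1)}\varphi$, and so do the multipliers in basic solutions of (3). □

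## 5. Examples

### 5.1. Pure integer programs and fixed charge networks

If there are no continuous variables, then $\Delta=1$ is admissible and Farey cuts are ordinary split cuts. By Theorem 4, every cutting-plane proof with split cuts for a pure integer polytope can be given precision polynomial in the input, whatever its length. So the continuous variables in Theorem 2 are essential.

The value $\Delta=1$ is also admissible when $B$ is totally unimodular, as in a fixed charge network problem with finite integral capacities and integral demands. Farey cuts are then the split cuts obtained by treating the flows as integer variables, and allowing them guarantees polynomial precision in the same way.

### 5.2. Good characterizations

In their discussion of plant location, Cook, Kannan and Schrijver [4, Section 4.3] infer from the existence of split-cut proofs of polynomial length that a good characterization would exist. Theorem 2 shows that, for a general mixed 0-1 system, the certificate cannot always be taken to be a proof in their system. Theorem 4 shows that the inference is nevertheless correct for all rational polytopes: a split-cut proof of polynomial length yields a proof with split cuts and Farey cuts that can be checked in polynomial time.
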